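# Approximation with Prescribed Norm: The Threshold under ETH for Uniformly Convex, Uniformly Smooth Rearrangement Invariant Norms

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $M$ be a real rearrangement invariant Banach function space on $[0,1]$ with $\|1\|=1$, and regard $R^N$ as the space of functions which are constant on $N$ equal intervals. Given $m\in R^N$ and a subspace $L\subset R^N$ of dimension $n\ge1$, the error of best approximation with prescribed (unit) norm is

$$\rho=\min\{\|y-m\|:\ y\in L,\ \|y\|=1\}.\tag{1.1}$$

In $L_2$ this problem is solved by normalizing the orthogonal projection of $m$, and in $L_\infty$ it reduces to $2N$ linear programs. Ross and Belford [19] studied local solutions for Chebyshev approximation from Haar subspaces, and Watson [20] gave subgradient conditions for an arbitrary norm. His conditions characterize the solutions when no unconstrained best approximation has norm less than 1. In the remaining, nonconvex, case they are local, and the question is left of how closely the global minimum can be approached. We answer it for a class of norms which includes $L_p$, $1\le p<\infty$, $p$ rational, under a standard complexity hypothesis.

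Two assumptions are made throughout. First, the norm of a rational vector can be evaluated to within $2^{-k}$ in time polynomial in $k$ and the length of the input. Second, for some integer $r\ge2$,

$$\|f\|\le C\|f\|_r.\tag{1.2}$$

A factor $c\ge1$ is called *attainable* if a deterministic polynomial-time algorithm, given a rational $m$ and a rational basis of $L$, always finds a nonzero $y\in L$ with $\big\|y/\|y\|-m\big\|\le c\rho$. By the *exponential time hypothesis* (ETH) we mean that the satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $2^{o(s)}$; see [13].

We shall define a constant $\kappa=\kappa(M)\in[1,3]$ by an extremal problem in which no algorithms appear, and prove the following.

(a) Under ETH, no factor below $\kappa$ is attainable.

(b) If $M$ is uniformly convex and uniformly smooth, every factor above $\kappa$ is attainable.

(c) $\kappa=1$ if and only if the norm is the $L_2$ norm.

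(d) In $L_1$, $\kappa=3$, and this factor is attained by rescaling the unconstrained best approximation.

Thus, under ETH and the two standing assumptions, least squares is the only norm for which (1.1) can be solved in polynomial time to every fixed relative accuracy.

The closest earlier results of this kind concern the minimization of $\|Ax\|_p$, $p\ge2$, over the Euclidean sphere. There the threshold is the $L_p$ norm of a normal variable (Deshpande et al. [8], Guruswami et al. [11]). A threshold given by an extremal constant also occurs in [17]. For $\ell_p$ regression over the Euclidean sphere, constant factors in fixed dimension are obtained in [14].

In the homogeneous problem it is enough to control a ratio of expectations. Problem (1.1) needs a single vector for which $\|y\|$ and $\|y-m\|$ are both correct, and a general norm is not an expectation at all. The idea of obtaining such concentration by removing global correlation is due to Barak, Raghavendra and Steurer [5] and to Raghavendra and Tan [18], who treat finite alphabets by conditioning. Here it is done for unbounded variables, on all scales at once, by cutting planes and uniform convexity.

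Since $\|f\|$ depends only on the distribution of $|f|$, the norm may be applied to random variables. We use freely that $\|f\|_1\le\|f\|\le\|f\|_\infty$, that conditional expectations are contractions, and that $\|f(\cdot/\lambda)\|\le\lambda\|f\|$ for $\lambda\ge1$ [16, Chap. 2]. The dual norm is $\|\cdot\|^{\mathrm D}$, the set of subgradients of the norm at $f$ is $V(f)$, and $|\cdot|_2$ is the unnormalized Euclidean length.

Let $I$ be uniform on $\{1,\dots,N\}$, identify $x\in R^N$ with the random variable $x_I$, and let $\gamma$ be an independent standard normal variable. A *model* is a pair $(m,Y)$, where $m\in R^N$ for some $N$, and $Y\neq0$ is a random variable, defined jointly with $I$, whose moments are all finite. Put

$$v_i=E(Y\mid I=i),\qquad\sigma_i=\operatorname{Var}(Y\mid I=i)^{1/2},\qquad G(a,b)=av+b\sigma\gamma.$$

Then

$$e(m,Y)=\min\{\|G(a,b)-m\|:\ \|G(a,b)\|=1\}$$

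is the error in a prescribed norm problem of dimension at most two. It is unchanged when $Y$ is rescaled. We define

$$\kappa=\sup\left\{\frac{e(m,Y)}{\|Y-m\|}:\ (m,Y)\text{ a model},\ \|Y\|=1,\ Y\ne m\right\}.\tag{1.3}$$

Since $G(a,b)$ and $G(a,-b)$ are equidistributed and $E|\gamma|>\frac12$,

$$\|av\|\le\|G(a,b)\|,\qquad\tfrac12\|b\sigma\|\le\|b\sigma\gamma\|\le\|G(a,b)\|.\tag{1.4}$$

Taking $m=0$ gives $\kappa\ge1$. Next suppose that $\|Y\|=1$ and $\|g-m\|\le\|Y-m\|$. Then $|1-\|g\||\le2\|Y-m\|$. Moving $g$ radially to the unit sphere (in any direction if $g=0$) therefore gives an error of at most $3\|Y-m\|$. The choice $g=v$ shows that $\kappa\le3$. The same argument shows that a rescaled unconstrained best approximation has error at most $3\rho$.

A *$K$-design* in $R^D$ is a finite list of rational points over which every polynomial of degree at most $K$ has the same mean as under the standard Gaussian measure. For fixed $K$, one can be constructed in time polynomial in $D$. Indeed, for $D=1$ the vector of Gaussian moments is rational and interior to the convex hull of the moment curve, so it is a rational convex combination of rational points of that curve. For general $D$, take $K$-wise independent coordinates with this law, using the polynomial construction of [2] once for each prime factor of the length of the list.

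Let $d_r(Y,Z)$ be the infimum of $\|Y-Z\|_r$ over all couplings. The following form of the method of moments is used in both halves of the paper.

LEMMA 1. *For each $\varepsilon>0$ there are $K$ and $\delta>0$ with the following property. If $Z$ is a mixture of normal laws with means in $[-1,1]$ and variances in $[0,1]$, and $|EY^l-EZ^l|\le\delta$ for $l\le K$, then $d_r(Y,Z)\le\varepsilon$.*

*Proof.* Otherwise take counterexamples $Y_j,Z_j$ with $K=j$ and $\delta=1/j$. Along a subsequence the mixing measures converge weakly, so $Z_j$ converges in law, with all moments, to a mixture $Z$ of the same kind. This law is subgaussian, and so is determined by its moments. Hence $Y_j\to Z$ in law, with all moments. Both sequences then converge to $Z$ in $d_r$, a contradiction. ∎

## 2. A NECESSARY CONDITION FOR ATTAINABILITY

We start from results of Aaronson et al. [1] and Harrow and Montanaro [12], which have been applied to operator norms in [4]. Write $\|B\|_{\rm op}$ and $\|B\|_F$ for the spectral and Frobenius norms of a matrix.

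LEMMA 2. *Fix $\delta>0$. From a 3-CNF formula with $s$ clauses one can construct a rational basis of a space $W$ of real symmetric $D\times D$ matrices, where $D=\exp(\sqrt s\log^{O(1)}s)$, in time polynomial in $D$, such that*

(i) *if the formula is satisfiable, then $xx^T\in W$ for some $x$ with $|x|_2=1$;*

(ii) *otherwise $\|B\|_{\rm op}\le\delta\|B\|_F$ for all $B\in W$.*

*Proof.* We translate the cited results into this language. In [1, Theorem 1 and Sect. 3] the formula is reduced to equations $\pm z_a\pm z_b\pm z_c\pm z_d=0$ in $s'=s\log^{O(1)}s$ unknowns $z_i=\pm1$. These are verified, with constant soundness, from $\sqrt s\log^{O(1)}s$ unentangled registers of dimension $s'$. The verifier rejects only on observing one of the following:

- the coefficient vector of an equation in one register;
- an antisymmetric state of two registers;
- the states $e_i+e_j$ and $e_i-e_j$ in two registers.

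By [12, Lemmas 6 and 7], further swap tests and a constant number of repetitions give a verifier for two groups of $k=\sqrt s\log^{O(1)}s$ registers. If the formula is unsatisfiable, it accepts every product $x\otimes y$ of unit vectors with probability at most $\delta^2$.

Let $W$ consist of the real, fully symmetric tensors $B$ of order $2k$ which satisfy the linear equations in each index and for which $B_{ii\cdots}=B_{jj\cdots}$ for all $i,j$. Regard them as matrices of order $D=(s')^k$. A solution $z\in\{\pm1\}^{s'}$ gives $z^{\otimes2k}\in W$, proving (i).

Every rejecting outcome has amplitude zero on $W$. A unit tensor $B\in W$ is therefore an eigenvector, with eigenvalue 1, of the positive semidefinite acceptance operator. In the unsatisfiable case this gives $(x^TBy)^2\le\delta^2$, which is (ii). ∎

We use $W$ to define a space of polynomials. In case (i) the space contains ridge functions with approximately prescribed distributions. In case (ii) all its elements are nearly normal. Hiding a non-Gaussian law along one direction is familiar from average-case lower bounds [9].

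THEOREM 1. *If ETH holds and $c$ is attainable, then $c\ge\kappa$.*

*Proof.* Suppose that $1\le c<\kappa$, and choose a model with

$$e=e(m,Y)>c\rho_1,\qquad\rho_1=\big\|Y/\|Y\|-m\big\|.\tag{2.1}$$

Then $\sigma\ne0$, since otherwise $Y=G(1,0)$. By (1.4), $e$ is continuous in $(m,v,\sigma)$, provided that $v$ is kept equal to zero if it is zero. We may thus assume that $m$ and $v$ are rational and that, given $I=i$, the variable $Y-v_i$ is uniform on the entries of a rational vector $h_i\in R^q$ with sum zero. In particular $\sigma_i^2=|h_i|_2^2/q$. The model is now fixed.

Given $W$ as in Lemma 2, let $\mathcal Q$ be the space of polynomial maps $Q:(R^D)^q\to R^q$ of degree at most $d$ such that

(α) each $Q_j$ has Gaussian mean zero;

(β) a permutation of the arguments $g_1,\dots,g_q$ permutes $Q_1,\dots,Q_q$ in the same way;

(γ) every $D\times D$ block $\partial^2Q_j/\partial g_k\partial g_l$ lies in $W$ at every point.

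These are rational linear conditions on the coefficients. Let $\mathcal G$ be a $K$-design in $R^{qD}$. On the finite set $\{1,\dots,N\}\times\mathcal G$, approximate the function $(i,g)\mapsto m_i$ from the space $L$ of functions

$$y(i,g)=av_i+h_i^TQ(g),\qquad a\in R,\quad Q\in\mathcal Q.\tag{2.2}$$

Linear maps $Q$ show that $L\ne\{0\}$. For fixed $d$ and $K$ the construction takes time polynomial in $D$. Given $\varepsilon>0$, we choose $d,K,\delta$, independently of $D$, so that

$$\rho\le\rho_1+\varepsilon\ \text{ in case (i)},\qquad\rho\ge e-\varepsilon\ \text{ in case (ii)}.\tag{2.3}$$

*Case* (i). For $t\in R^q$ let $\phi_j(t)$ equal $1-1/q$ if $t_j$ is the largest coordinate, and $-1/q$ otherwise. For Gaussian $t$, the variable $h_i^T\phi(t)$ is uniform on the entries of $h_i$. Approximate $\phi$ in Gaussian $L_r$ by a polynomial map $P$. After averaging over permutations and subtracting the mean, we may suppose that $P$ has mean zero and commutes with permutations. Let $d$ be its degree. Then

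$$Q(g)=P(x^Tg_1,\dots,x^Tg_q)$$

belongs to $\mathcal Q$, since its Hessian blocks are multiples of $xx^T$.

On $\mathcal G$, the vector $(x^Tg_1,\dots,x^Tg_q)$ has standard Gaussian moments up to order $K$. As $K\to\infty$ it therefore converges to a Gaussian vector in law, with all moments, uniformly in $D$ and $x$. So, for a good enough $P$ and all large $K$, the function (2.2) with $a=1$ can be coupled with $Y$, conditionally on $I$, with as small an $L_r$ error as we please. By (1.2), normalizing it proves the first part of (2.3).

*Case* (ii). Let $Q\in\mathcal Q$. By (β), its Gaussian covariance matrix commutes with permutations, and so acts as a scalar on vectors with sum zero. There is therefore one number $b\ge0$ such that

$$\operatorname{Var}(h_i^TQ)=b^2\sigma_i^2\qquad\text{for all }i.$$

If $b\sigma_i=0$, then $h_i^TQ=0$. Otherwise put $F=h_i^TQ/(b\sigma_i)$. Applying Lemma 2(ii) to each block gives $\|\nabla^2F\|_{\rm op}\le\delta\|\nabla^2F\|_F$ everywhere. For a function of a standard Gaussian vector with mean 0 and variance 1, Chatterjee's second order Poincaré inequality [6, Theorem 2.2] states that

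$$d_{TV}(F,\gamma)\le2\sqrt5\,(E|\nabla F|_2^4)^{1/4}(E\|\nabla^2F\|_{\rm op}^4)^{1/4}.$$

The Hermite expansion gives $E|\nabla F|_2^2\le d$ and $E\|\nabla^2F\|_F^2\le d^2$. On polynomials of bounded degree all Gaussian $L_p$ norms, $1\le p<\infty$, are equivalent, with constants independent of the dimension. Thus $d_{TV}(F,\gamma)\le C_d\delta$, and the Cauchy–Schwarz inequality gives

$$|EF^l-E\gamma^l|\le C_{d,l}\sqrt\delta.$$

For $ld\le K$ these moments are the same on $\mathcal G$. Given $\theta>0$, Lemma 1 now shows that, for large $K$ and small $\delta$, the law of $F$ on $\mathcal G$ is within $d_r$-distance $\theta$ of that of $\gamma$.

By (1.2) and (1.4), every $y$ in (2.2) can therefore be coupled with $G=G(a,b)$, conditionally on $I$, so that $\|y-G\|\le C'\theta\|G\|$. Here $C'$ depends only on $M$ and the model. If $\|y\|=1$ and $C'\theta\le\frac12$, then $0<\|G\|\le2$ and

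$$e\le\big\|G/\|G\|-m\big\|\le\|y-m\|+2\|y-G\|\le\|y-m\|+4C'\theta.$$

This proves the second part of (2.3).

By (2.1) we may take $\varepsilon$ with $c(\rho_1+\varepsilon)<e-\varepsilon$. An algorithm attaining $c$ then decides satisfiability in time $D^{O(1)}=2^{o(s)}$, contrary to ETH. ∎

The next theorem shows that this restriction is nontrivial for every norm but one. Its proof applies a multiplier argument, like that of [20, Theorem 2], to perturbations of a normal law.

THEOREM 2. *$\kappa=1$ if and only if $\|\cdot\|=\|\cdot\|_2$.*

*Proof.* In $L_2$, let $\|Y\|=1$. Then $E(Ym)=E(vm)$ and $\|v\|\le1$. One of $G=\pm v/\|v\|$, or $G=\sigma\gamma/\|\sigma\gamma\|$ if $v=0$, has $E(Gm)\ge E(Ym)$. Hence $\kappa=1$.

Conversely let $\kappa=1$. Take $N\ge3$, and $m\in R^N$ such that the differences $m_i-m_j$ generate a dense subgroup of $R$. Put $y=\gamma/\|\gamma\|$. We work with the functions of $(I,\gamma)$ whose moments are all finite. By (1.2), continuous functionals on this space are represented by functions. Fix $w\in V(y)$, and let

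$$H=\{h:\ E(h\mid I)=E(h\gamma\mid I)=0,\ E(hw)=0\}.$$

For $h\in H$, the variable $Y_t=y+th$ has conditional means zero, and its conditional variances differ from those of $y$ by $O(t^2)$. Thus $e(m,Y_t)=\|y-m\|+O(t^2)$. Also $\|Y_t\|\ge E(Y_tw)=1$, and $\|m\|\le\|Y_t-m\|$ by conditioning on $I$. From $\kappa=1$ and convexity along the segment from $0$ to $Y_t$,

$$\|y-m\|-O(t^2)\le\big\|Y_t/\|Y_t\|-m\big\|\le\|y-m+th\|.$$

The right-hand side is convex in $t$, so it is least at $t=0$. By the Hahn–Banach theorem, some $w'\in V(y-m)$ vanishes on $H$. Hence, for some scalars $\lambda,A_i,B_i$,

$$w'=\lambda w+A_I+B_I\gamma.\tag{2.4}$$

A function and a subgradient at it give equality in the Hardy–Littlewood rearrangement inequality. Since $|y|$ and $|y-m|$ have continuous distributions, it follows that $w=\psi(y)$ and $w'=\chi(y-m)$, with $\psi$ and $\chi$ odd and nondecreasing. By (2.4), $\chi(t-m_i)-\lambda\psi(t)$ is almost everywhere affine in $t$, for each $i$. The distribution $\chi''$ is thus invariant under translation by every $m_i-m_j$, and so is constant. As $\chi$ is odd, it is linear.

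Therefore $f=y-m$ has a subgradient proportional to itself, which means that

$$\|f\|\,E(fg)\le\|f\|_2^2\,\|g\|\qquad\text{for all }g.\tag{2.5}$$

This inequality is homogeneous in $f$. Replace $m$ by $tm$ and let $t\to\infty$. We obtain (2.5) for $f=-m$, and then by density for all $f,g\in R^N$.

Put $J(f)=\|f\|/\|f\|_2$. Then $J(f)\cos\alpha\le J(g)$, where $\alpha$ is the angle between $f$ and $g$. Dividing the arc into $k$ equal parts gives $J(f)\cos^k(\alpha/k)\le J(g)$, and letting $k\to\infty$ shows that $J$ is constant. Thus $J=J(1)=1$ on every $R^N$, and the result follows by approximation. ∎

## 3. A SUFFICIENT CONDITION FOR ATTAINABILITY

In this section $M$ is uniformly convex and uniformly smooth. Such a lattice is $p$-convex for some $p>1$ and $r$-concave for all large $r$ [16, Sect. 1.f]. We increase $r$ in (1.2) if necessary. Concavity means that $(E\|F\|^r)^{1/r}\le C\|(E|F|^r)^{1/r}\|$ for random functions $F$. Given a partition $\mathcal B$ of $[0,1]$ into intervals, we may rotate $F$ at random within each interval, and obtain

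$$E\|F\|\le C\big\|\big(E\,\operatorname{av}_{\mathcal B}|F|^r\big)^{1/r}\big\|,\tag{3.1}$$

where $\operatorname{av}_{\mathcal B}$ averages over the intervals. In particular $\|x\gamma\|\le C\|x\|$ for $x\in R^N$. The lower Boyd index exceeds 1, so Hardy's inequality holds [16, Sect. 2.b]:

$$\|f^{**}\|\le C\|f\|,\qquad f^{**}(t)=\frac1t\int_0^tf^*.\tag{3.2}$$

Here $f^*$ is the decreasing rearrangement of $|f|$.

Convex programs involving the norm, including the computation of subgradients, can be solved to accuracy $2^{-k}$ in polynomial time by the ellipsoid method [10, Chaps. 3 and 4]. Irrational quantities are understood to be replaced by approximations of this kind. The case $m\in L$ is trivial. Otherwise $\rho$ is at least the distance from $m$ to $L$, which is at least $2^{-k}$ for some $k$ polynomial in the input length. We can therefore run several methods and select the best output, with arbitrarily small relative loss.

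LEMMA 3. *For each $c>1$ there is $\rho_0>0$ such that, for every fixed $A$, the factor $c$ can be attained on those instances for which $\|m\|\ge1/\rho_0$, or $\rho\le\rho_0$, or $n\le A\log_2(N+1)$.*

*Proof.* If $\|m\|$ is large, any unit vector gives the factor $(\|m\|+1)/(\|m\|-1)$.

Let $\rho\le\rho_0\le\frac12$, so that $\|m\|\ge\frac12$, and let $w\in V(m)$. Given a small $\theta>0$, uniform smoothness allows $\rho_0$ to be chosen so that

$$0\le\|y\|-\langle y,w\rangle\le\theta\|y-m\|\qquad\text{whenever }\|y-m\|\le2\rho_0.$$

An approximate subgradient gives the same bound, with $2\theta$ in place of $\theta$ and an extra term $2^{-k}$, because the dual norm is uniformly convex. Rescaling a solution of (1.1) shows that the convex program

$$\min\{\|y-m\|:\ y\in L,\ \langle y,w\rangle=1\}$$

has value at most $(1+2\theta)\rho$. Normalizing its solution increases the error by a factor of at most $1+\theta$.

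Finally, if $\rho>\rho_0$ and $n\le A\log_2(N+1)$, it suffices to search a net of the unit ball of $L$ with a small fixed mesh. Such a net has size $2^{O(n)}$, and can be constructed deterministically with $2^{O(n)}$ operations and norm evaluations [7]. ∎

The coefficient $b$ in $G(a,b)$ may be very large when $\sigma$ is small. To prevent this we shall add a little noise, supplied by the next lemma. Maximizing a determinant for such a purpose is a device of Lewis [15]. For a matrix $T$ with $N$ rows, let $\tau(T)\in R^N$ be the vector of Euclidean lengths of its rows.

LEMMA 4. *For each $\beta>0$ there is $A$ with the following property. If $n\ge A\log_2(N+1)$, one can compute in polynomial time an $N\times n$ matrix $T$, with columns in $L$, such that $\frac12\le\|\tau(T)\|\le1$ and $\|\tau(TP)\|\le\beta$ for every orthogonal projection $P$ of rank at most $\log_2(N+1)$.*

*Proof.* Let $B$ be a basis matrix of $L$, and maximize $|\det X|$ subject to $\|\tau(BX)\|\le1$. The constraint is convex, and invariant under orthogonal transformations on the right. We may thus take $X$ positive definite, which makes this a convex program. Find a feasible $X$ giving at least half the maximum, and put $T=BX$.

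Let $P$ have rank $j$, and put $\tau=\tau(T)$ and $\tau'=\tau(T-TP/2)$. Since $\det(X-XP/2)=2^{-j}\det X$,

$$2^{-(j+1)/n}\le\|\tau'\|\le\|(\tau+\tau')/2\|\le\|\tau\|\le1.$$

Here we have used the coordinatewise identity $\tau^2-\tau'^2=\frac34\tau(TP)^2$, which gives $\tau'\le\tau$. In particular $\|\tau\|\ge\frac12$. By uniform convexity, $\|\tau-\tau'\|\to0$ uniformly as $A\to\infty$. The same identity gives $\tau(TP)\le\theta\tau+(\tau-\tau')/\theta$ for each $\theta>0$. Take $\theta=\beta/2$ and $A$ large. ∎

Given an ordering of the indices, let the block $B_k$, $k\ge0$, consist of those in positions $2^k,\dots,2^{k+1}-1$. An incomplete last block is merged with its predecessor. There are at most $\log_2(N+1)$ blocks, $|B_k|\ge2^k$, and all positions in $B_k$ are below $2^{k+2}$.

For a sequence $t=(t_k)$, write $\|t\|$ for the norm of the vector equal to $t_k$ on $B_k$. Put $f^{[k]}=f^{**}(2^k/N)$. Since $f^{[k]}\le4f^{**}(s)$ for $s\le\min(1,2^{k+2}/N)$, (3.2) gives

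$$\|(f^{[k]})\|\le C\|f\|.\tag{3.3}$$

LEMMA 5. *For each $\varepsilon\in(0,1)$ there are $K$ and $\delta>0$ with the following property. Let $x\in R^N$, $\Gamma=ZZ^T$ and $\zeta_i=\Gamma_{ii}^{1/2}$, and suppose that $|x_i|,\zeta_i\le t_k$ on $B_k$, where $t_k>0$. Call $k$ bad if the average of $|\Gamma_{ij}|$ over $i,j\in B_k$ exceeds $\delta t_k^2$. If $g$ is uniform on a $K$-design, then*

$$E_g\big|\,\|x+Zg\|-\|x+\zeta\gamma\|\,\big|\le C\big(\varepsilon\|t\|+\|t1_{\rm bad}\|\big),$$

*where $C$ depends only on $M$.*

*Proof.* Put $y=x+Zg$. For each $g$, let $D_k$ be the $d_r$-distance between the laws of $y_i$ and $x_i+\zeta_i\gamma$, with $i$ uniform on $B_k$. If $K\ge2r$, then $ED_k^{2r}\le Ct_k^{2r}$ for all $k$.

Suppose that $k$ is not bad, and scale so that $t_k=1$. For $2l\le K$, the covariance of $y_i^l$ and $y_j^l$ is the same as for Gaussian $g$. It is a polynomial in $x_i,x_j,\Gamma_{ii},\Gamma_{jj},\Gamma_{ij}$ which vanishes when $\Gamma_{ij}=0$, so its modulus is at most $C_l|\Gamma_{ij}|$. The $l$th empirical moment on $B_k$ therefore has variance at most $C_l\delta$, and its mean is the $l$th moment of the normal mixture.

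By Lemma 1 and Chebyshev's inequality, we can choose $K$ and then $\delta$ so that $\Pr(D_k>\varepsilon)\le\varepsilon^{2r}$. Restoring the scale and using the Cauchy–Schwarz inequality gives $ED_k^r\le C(\varepsilon t_k)^r$.

Now represent each pair of laws by their quantile functions, on an interval of length $|B_k|/N$. This gives functions on $[0,1]$ equidistributed with $y$ and with $x+\zeta\gamma$. The mean $r$th power of the modulus of their difference on the $k$th interval is $D_k^r$. The result follows from (3.1). ∎

From now on $\|m\|\le1/\rho_0$, and $C$ denotes constants depending only on $M$ and $\rho_0$. Fix a small rational $\varepsilon>0$. Let $\Lambda$ be the set of multiples of $\varepsilon^2/(2N)$ in $[-2N,2N]$. The coordinates of a solution of (1.1) have modulus at most $N$. Rounding them gives a vector $u\in\Lambda^N$, unknown to the algorithm, within Euclidean distance $\varepsilon^2/2$ of that solution.

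The following lemma allows the rearrangements of $u$ and $u-m$ to be found by enumeration. Similar counts are used in [3].

LEMMA 6. *One can list in polynomial time pairs $(f^-,f^+)$ of nonnegative, nonincreasing step functions such that, for every $x\in R^N$ with $\|x\|\le2+1/\rho_0$, some pair satisfies $f^-\le x^*\le f^+$ and $\|f^+\|-\|f^-\|\le C\varepsilon$.*

*Proof.* Let $\lambda=1+\varepsilon$. For $j\ge0$, round the measure of $\{|x|>\varepsilon\lambda^j\}$ down to a power $p_j$ of $1/\lambda$, leaving zero unchanged. Only $O(\log N)$ indices and $O(\log N)$ values occur, and the sequence is monotone. There are thus polynomially many possibilities. Put

$$f^-(t)=\max\{\varepsilon\lambda^j:\ p_j>t\},\qquad f^+(t)=\varepsilon+\lambda f^-(t/\lambda),$$

with the empty maximum equal to zero. Then $f^-\le x^*\le f^+$ and $\|f^+\|\le\varepsilon+\lambda^2\|f^-\|$. ∎

The main step is an alternative: from any trial point $z$, we obtain either a good approximation or a functional which separates $z$ from $u$.

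LEMMA 7. *There are $\beta>0$ and $A$, depending on $\varepsilon$ and $M$, for which the following holds. Let $n\ge A\log_2(N+1)$, and let $z$ be rational with $\|z\|\le3$. One can compute in polynomial time a list of vectors $y\in L$ and a list of functionals $w$ with $\|w\|^{\mathrm D}\le1$, such that either*

$$\big|\|y\|-1\big|\le C\varepsilon,\qquad\|y-m\|\le\kappa\rho+C\varepsilon\tag{3.4}$$

*for some listed $y$, or $\langle u-z,w\rangle>2\beta$ for some listed $w$.*

*Proof.* Take $K,\delta$ from Lemma 5, put $\beta=\delta^2\varepsilon^3$, and take $A$ and $T$ from Lemma 4. The procedure below is run for every choice of two pairs from Lemma 6. We analyse the run in which $f_0^\pm$ is a correct pair for $u$ and $f_1^\pm$ is a correct pair for $u-m$.

*The relaxation.* A point $\xi$ consists of probability distributions $\nu_1,\dots,\nu_N$ on $\Lambda$ and numbers $S_{ij}=S_{ji}$, $i\ne j$. Let $\mu_i$ and $S_{ii}$ be the first two moments of $\nu_i$, and put $\Theta=S-\mu\mu^T$. For a quadratic polynomial $\phi(x)$, define $E_\xi\phi$ by replacing $x_i$ with $\mu_i$ and $x_ix_j$ with $S_{ij}$. This is an affine function of $\xi$.

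Let $Y_0$ have law $\nu_i$ given $I=i$, and let $Y_1=Y_0-m$. Let $\Pi$ be the orthogonal projection onto $L$, and put $\theta=(\varepsilon/N)^r$. Call $\xi$ *feasible* if $\Theta$ is positive semidefinite and

$$E_\xi|x-\Pi x|_2^2\le\varepsilon^4,\tag{3.5}$$

$$|\{f_j^->s\}|-\theta\le\Pr(|Y_j|>s)\le|\{f_j^+>s\}|+\theta\qquad(s\ge0,\ j=0,1).\tag{3.6}$$

The semidefinite constraint is convex in $\xi$, and (3.6) amounts to polynomially many linear inequalities. The feasible set is thus bounded and convex, and has a polynomial-time separation procedure.

By (3.6), $Y_j^*(t+\theta)\le f_j^+(t)$ and $f_j^-(t+\theta)\le Y_j^*(t)$. All these functions are bounded by $CN$, and $\|1_{[0,\theta]}\|\le C\varepsilon/N$ by (1.2). Every feasible point therefore satisfies

$$\big|\|Y_0\|-1\big|\le C\varepsilon,\qquad\|Y_0-m\|\le\rho+C\varepsilon.\tag{3.7}$$

*A test.* For feasible $\xi$ put

$$v=\Pi\mu,\qquad\Gamma=\Theta+\varepsilon^2TT^T,\qquad\sigma_i=\Gamma_{ii}^{1/2},\qquad b_0=2/\|\sigma\|\le4/\varepsilon.$$

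Order the indices so that the vector $s=|m|+|v|/\|v\|+b_0\sigma$ is nonincreasing, omitting the middle term if $v=0$. Set

$$t_k=1+s^{[k]}+(f_0^+)^{[k]}+z^{[k]}.$$

Then $s_i\le t_k$ on $B_k$, and $\|t\|\le C$ by (3.3). For each $k$, choose $j\in B_k$ to maximize $\sum_{i\in B_k}|\Gamma_{ij}|$, and define $\ell_k\in R^N$ by

$$\ell_k^Tx=|B_k|^{-1}\sum_{i\in B_k}(\operatorname{sign}\Gamma_{ij})\,x_i.$$

Since $|B_k|\ge2^k$, we have $|\ell_k^Tx|\le x^{[k]}$, and hence

$$|\ell_k^T(u-z)|\le t_k.\tag{3.8}$$

Compute

$$\Delta=\big\|(\ell_k^T\Theta\ell_k/t_k)\big\|$$

to within $\beta$, and *accept* $\xi$ if the computed value is at most $5\beta$.

*An accepted point gives* (3.4). Call $k$ bad if it is bad for $b_0^2\Gamma$ in the sense of Lemma 5. For such $k$, and the index $j$ chosen above, the Cauchy–Schwarz inequality gives

$$\delta^2t_k^4\le b_0^4(\ell_k^T\Gamma\ell_k)\Gamma_{jj}\le b_0^2(\ell_k^T\Gamma\ell_k)\,t_k^2.$$

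Also $b_0\varepsilon|T^T\ell_k|_2\le t_k$, since $\varepsilon\tau(T)\le\sigma$. As $b_0\varepsilon\le4$, it follows that

$$\delta^2t_k\le16\varepsilon^{-2}\,\ell_k^T\Theta\ell_k/t_k+4|T^T\ell_k|_2.$$

Let $P$ project onto the span of the vectors $T^T\ell_k$. Then $|T^T\ell_k|_2=|PT^T\ell_k|_2$ is at most the average of $\tau(TP)$ over $B_k$. By Lemma 4, and since $\Delta\le6\beta$,

$$\|t1_{\rm bad}\|\le\delta^{-2}(96\varepsilon^{-2}\beta+4\beta)\le100\varepsilon.\tag{3.9}$$

Let $Y=Y_0+v-\mu+\varepsilon\tau(T)\gamma'$, where $\gamma'$ is an independent standard normal variable. Its conditional means and standard deviations are $v$ and $\sigma$. By (3.5), $\|Y-Y_0\|\le C\varepsilon$. Apply (1.3) to $Y/\|Y\|$ and use (3.7). We obtain $a,b$ such that

$$\big|\|G(a,b)\|-1\big|\le C\varepsilon,\qquad\|G(a,b)-m\|\le\kappa\rho+C\varepsilon.\tag{3.10}$$

By (1.4), $\|av\|\le1$ and $|b|\le b_0$. We may round $a\|v\|$ and $b\|\sigma\|$ towards zero to multiples of $\varepsilon$ without affecting the form of (3.10). Only a bounded number of pairs $(a,b)$ then need be tried.

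Put $Z=(\Theta^{1/2},\ \varepsilon T)$, so that $ZZ^T=\Gamma$. List the vectors

$$y=av+b\,\Pi Zg\in L$$

for all these pairs and all $g$ in a $K$-design. By (3.5),

$$E_g\|bZg-b\Pi Zg\|\le|b|\varepsilon^2\le4\varepsilon.$$

Apply Lemma 5 to the matrix $bZ$, first with $x=av$ and then with $x=av-m$. Every block which is bad for $b^2\Gamma$ is counted in (3.9). Hence

$$E_g\Big(\big|\|y\|-\|G(a,b)\|\big|+\big|\|y-m\|-\|G(a,b)-m\|\big|\Big)\le C\varepsilon,$$

and by (3.10) some listed $y$ satisfies (3.4).

*A feasible point which is not accepted gives a cut.* Now $\Delta>4\beta$. From an approximate subgradient we obtain rational weights $\omega_k\ge0$ such that $\sum\omega_k|\alpha_k|\le\|\alpha\|$ for every sequence $\alpha$, and $\sum\omega_k\ell_k^T\Theta\ell_k/t_k>3\beta$. The quadratic polynomial

$$\phi(x)=\sum_k\omega_k\,(\ell_k^T(x-z))^2/t_k$$

then has $E_\xi\phi>3\beta$. Its coefficients are polynomially bounded, since $t_k\ge1$, $\sum\omega_k\le1$ and $|z_i|\le3N$. We impose the cut $E_{\xi'}\phi\le3\beta$ on later points $\xi'$. We also list the functionals

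$$\langle x,w\rangle=\sum_k\pm\,\omega_k\ell_k^Tx$$

for all choices of signs. There are at most $N+1$ of them. Each has $\|w\|^{\mathrm D}\le1$, because averaging over blocks is a contraction. By (3.8),

$$\max_w\,\langle u-z,w\rangle=\sum_k\omega_k|\ell_k^T(u-z)|\ge\phi(u).\tag{3.11}$$

*Termination.* Run the ellipsoid method in the affine space in which each $\nu_i$ has total mass 1. Use an ordinary separating inequality at an infeasible point, and the above cut at a feasible point which is not accepted. Suppose that no listed $w$ has $\langle u-z,w\rangle>2\beta$. Then $\phi(u)\le2\beta$ for every cut, by (3.11).

Let $\xi_u$ consist of the point masses at the $u_i$, with $S=uu^T$. It satisfies (3.5), (3.6) and all the cuts with at least inverse polynomial slack. The remaining constraints, $\nu_i\ge0$ and $\Theta\succeq0$, hold at $\xi_u$. They also hold on a ball of inverse polynomial radius about the point given by the uniform distribution on $\Lambda^N$. Contracting this ball towards $\xi_u$ gives a ball of inverse polynomial radius which satisfies all the constraints and cuts.

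After polynomially many steps without acceptance, the ellipsoid would contain this ball and have smaller volume [10, Theorem 3.2.1]. Some point is therefore accepted by then. We stop every run after that number of steps, and the lemma follows. ∎

THEOREM 3. *If $M$ is uniformly convex and uniformly smooth, then every $c>\kappa$ is attainable.*

*Proof.* Fix $c'\in(\kappa,c)$, and take $\rho_0$ from Lemma 3 for the factor $c'$. Choose $\varepsilon$ so that $2C\varepsilon\le(c'-\kappa)\rho_0$ and $C\varepsilon<1$, with $C$ as in (3.4). Take $\beta$ and $A$ from Lemma 7. By Lemma 3 we may assume that $\rho>\rho_0$, $\|m\|<1/\rho_0$ and $n>A\log_2(N+1)$. Any $y$ satisfying (3.4) then has error at most $c'\rho$ after normalization.

By uniform convexity there is $\eta\in(0,1)$ such that

$$\|(x+z)/2\|\le\max(\|x\|,\|z\|)-2\eta\qquad\text{if }\|x\|,\|z\|\le3,\ \|x-z\|\ge2\beta.\tag{3.12}$$

We construct a tree of polyhedra with root $R^N$. For a node $\mathcal P$, let $h(\mathcal P)=\min_{x\in\mathcal P}\|x\|$, and compute $z\in\mathcal P$ with $\|z\|\le h(\mathcal P)+\eta$. Discard the node if it is empty or if $\|z\|>3$. Otherwise apply Lemma 7, and for each listed $w$ create the child

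$$\mathcal P'=\{x\in\mathcal P:\ \langle x-z,w\rangle\ge2\beta\}.$$

A node containing $u$ has $h(\mathcal P)\le2$, and is not discarded. If it does not yield (3.4), then some child $\mathcal P'$ contains $u$. Let $x$ be the point of least norm in $\mathcal P'$. Then $\|x-z\|\ge2\beta$ and $(x+z)/2\in\mathcal P$, so (3.12) gives

$$h(\mathcal P)\le\max\big(h(\mathcal P'),\,h(\mathcal P)+\eta\big)-2\eta.$$

Hence $h(\mathcal P')\ge h(\mathcal P)+2\eta$. A vector satisfying (3.4) is therefore listed at depth at most $1/\eta$. This depth is a constant, and each node has polynomially many children. We search the tree to that depth and return the best of the normalized vectors. ∎

Combining the three theorems gives the main result.

THEOREM 4. *Assume ETH. Let $M$ be a uniformly convex, uniformly smooth rearrangement invariant space on $[0,1]$, with $\|1\|=1$, whose norm is computable in polynomial time. Then the infimum of the attainable factors for* (1.1) *is the constant $\kappa$ of* (1.3). *It equals* 1 *if and only if the norm is the $L_2$ norm.*

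*Remark.* Theorem 4 makes no assertion about the factor $c=\kappa$ itself. The degree of the polynomial in Theorem 3 depends on $M$ and $c$, and the method is not proposed for practical computation.

## 4. EXAMPLES

Every model gives a lower bound for $\kappa$, and so, by Theorem 1, a conditional lower bound for algorithms. We illustrate this for $\kappa_p=\kappa(L_p)$. We have no closed form for this constant except at $p=1$ and $p=2$.

EXAMPLE 1. Let $1\le p<2$ and $N=2$. Let $Z$ equal 1 with probability $h$ and 0 otherwise. On $I=1$ take $m=h$ and $Y=h-Z$. On $I=2$ take $m=0$, and let $Y$ be symmetric, with $p$th absolute moment tending to zero and variance tending to infinity. Scale $m$ and $Y$ together so that $\|Y\|=1$.

Then $v=0$, and $\sigma\gamma/\|\sigma\gamma\|$ is in the limit supported where $m=0$. Thus $e^p\to1+\|m\|^p$, and

$$\kappa_p^p\ge\frac{E|Z-h|^p+h^p}{E|Z|^p}=(1-h)^p+(2-h)h^{p-1},\qquad0<h<1.$$

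Taking $h=\frac14$ gives $\kappa_{3/2}>1.32$. Taking $h$ small gives $\kappa_1=3$, and also $\kappa_p\to3$ as $p\to1$.

In $L_1$ an unconstrained best approximation is found by one linear program, and rescaling it attains the factor 3. Under ETH, therefore, no polynomial-time algorithm guarantees a smaller constant factor than this simplest of methods.

EXAMPLE 2. Let $p=4$, $N=1$ and $m=1$. Let $Y$ be symmetric, with $EY^4=1$ and variance tending to zero. Then

$$\|Y-m\|^4\to2,\qquad e^4=E(3^{-1/4}\gamma-1)^4=2+2\sqrt3.$$

Hence $\kappa_4\ge(1+\sqrt3)^{1/4}>1.28$.

EXAMPLE 3. Let $N=3$ and $m=(\frac34,\frac14,0)$, and let $h>0$ be small. On $I=1$ let $Y=1$ with probability $h$, and $Y=\frac12-\frac h{2(1-h)}$ otherwise. On $I=2$ let $Y=\frac12$. On $I=3$ let $Y=\pm\frac14$ with equal probabilities. Then

$$v=(\tfrac12,\tfrac12,0),\qquad\sigma=(O(\sqrt h),0,\tfrac14).$$

As $p\to\infty$, we have $\|Y\|\to1$ and $\|Y-m\|\to\frac14+O(h)$.

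Suppose that $p\ge4$, $\|G(a,b)\|=1$ and $\|G(a,b)-m\|\le\frac34$. The conditional norm of $G$ on $I=3$ is

$$\tfrac14|b|\,\|\gamma\|_p\le\tfrac34\,3^{1/p}<1.$$

The normal term on $I=1$ therefore has conditional norm $O(\sqrt h)$. Since one of the three conditional norms of $G$ is at least 1, we get $|a|/2\ge1-O(\sqrt h)$. The error on $I=2$ now shows that

$$e\ge3^{-1/p}\big(\tfrac34-O(\sqrt h)\big).$$

Letting $p\to\infty$ and then $h\to0$ gives $\kappa_p\to3$. Under ETH the threshold thus approaches its worst possible value as $p$ increases, although for $p=\infty$, where (1.2) fails, the problem is solved exactly by linear programming.

## REFERENCES

1. S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor, The power of unentanglement, *Theory Comput.* **5** (2009), 1–42; arXiv:0804.0802 (whose numbering is used).
2. N. Alon, L. Babai, and A. Itai, A fast and simple randomized parallel algorithm for the maximal independent set problem, *J. Algorithms* **7** (1986), 567–583.
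3. A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn, and E. Waingarten, Approximate near neighbors for general symmetric norms, *in* "Proceedings, STOC 2017."
4. B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, Hypercontractivity, sum-of-squares proofs, and their applications, *in* "Proceedings, STOC 2012."
5. B. Barak, P. Raghavendra, and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *in* "Proceedings, FOCS 2011."
6. S. Chatterjee, Fluctuations of eigenvalues and second order Poincaré inequalities, *Probab. Theory Related Fields* **143** (2009), 1–40.
7. D. Dadush, A deterministic polynomial space construction for ε-nets under any norm, arXiv:1311.6671, 2013.
8. A. Deshpande, K. Varadarajan, M. Tulsiani, and N. K. Vishnoi, Algorithms and hardness for subspace approximation, arXiv:0912.1403, 2009.
9. I. Diakonikolas, D. M. Kane, and A. Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, *in* "Proceedings, FOCS 2017."
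10. M. Grötschel, L. Lovász, and A. Schrijver, "Geometric Algorithms and Combinatorial Optimization," Springer-Verlag, Berlin, 1988.
11. V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *ACM Trans. Algorithms* **12** (2016), Article 6.
12. A. W. Harrow and A. Montanaro, Testing product states, quantum Merlin–Arthur games and tensor optimization, *J. ACM* **60** (2013), Article 3; arXiv:1001.0017 (whose numbering is used).
13. R. Impagliazzo, R. Paturi, and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* **63** (2001), 512–530.
14. I. Jubran, D. Cohn, and D. Feldman, Provable approximations for constrained $\ell_p$ regression, arXiv:1902.10407, 2019.
15. D. R. Lewis, Ellipsoids defined by Banach ideal norms, *Mathematika* **26** (1979), 18–29.
16. J. Lindenstrauss and L. Tzafriri, "Classical Banach Spaces II: Function Spaces," Springer-Verlag, Berlin, 1979.
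17. P. Raghavendra and D. Steurer, Towards computing the Grothendieck constant, *in* "Proceedings, SODA 2009."
18. P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *in* "Proceedings, SODA 2012."
19. M. D. Ross and G. G. Belford, Characterization of best Chebyshev approximations with prescribed norm, *J. Approximation Theory* **16** (1976), 315–328.
20. G. A. Watson, Best approximation with prescribed norm, *J. Approximation Theory* **29** (1980), 132–143.
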